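\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\TPP}{\widetilde{\mathbb{P}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\let\hat\widehat

\title{Coverage of Robust Conformal Inference:\\ A Short Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the coverage theorem of Jin, Ren and
Cand\`es for robust weighted conformal inference, on which their sensitivity
analysis of individual treatment effects is built. The theorem is proved in
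full: the likelihood ratio is arbitrary, the postulated bounds on it may be
wrong, and scores may be tied. We write the calibration rule as a linear
inequality, average it over an i.i.d.\ sample, and bring in the true likelihood
ratio through one pointwise identity. No earlier result on conformal inference
is used. The argument also yields a smaller coverage gap, and we show that, for
atomless distributions and positive integrable bounds, this gap is exactly the
worst case over scores and sample sizes. A brief proof of the companion
PAC-type theorem is included.
\end{abstract}

\section{Introduction}

To judge whether a treatment has helped a particular person, one must predict
the outcome that this person would have had otherwise. \citet{lei2021} showed
that conformal inference gives calibrated predictions of this kind when all
confounders are measured. When some are not, the likelihood ratio between the
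counterfactual and the observed distributions is unknown, although the marginal
sensitivity model of \citet{tan2006} places it between two functions of the
covariates. \citet{jin2023} turned such a pair of bounds into a prediction set.
Their main theorem\footnote{Theorem~2.2. Statement numbers for this and other
papers refer to the arXiv versions.} guarantees the coverage of this set, and
it allows for the bounds to be violated, as happens when they are estimated.

\subsection{Coverage gaps}

The subject of this paper is the \emph{coverage gap}, the amount by which the
coverage falls short of its target $1-\alpha$. The original analysis of the gap
conditions on the unordered sample and computes the conditional law of the test
point. It then subtracts one self-normalized sum from another, expands and
bounds the cross terms, and controls the random denominator with the
inequalities of H\"older, Minkowski and Cauchy--Schwarz.

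All of these steps can be dropped. Write $\ell$ and $u$ for the postulated
bounds. Give a point a credit of $\alpha\ell$ if it is covered, and a debit of
$(1-\alpha)u$ if it is not. The procedure stops at a threshold where the total
balance is nonnegative, so by symmetry the test point has a nonnegative expected
balance under i.i.d.\ sampling. If we now replace both $\ell$ and $u$ by the
true likelihood ratio, the expected balance becomes the coverage minus
$1-\alpha$. The gap is therefore at most the cost of making this replacement at
a single point.

\subsection{Problem setup}\label{sec:setup}

The calibration points $Z_i=(X_i,Y_i)$, $1\le i\le n$, are i.i.d.\ from a
distribution $\PP$. The test point $Z_{n+1}=(X_{n+1},Y_{n+1})$ is drawn
independently from a distribution $\TPP$ with density
$w=\mathrm{d}\TPP/\mathrm{d}\PP$. We fix a level $\alpha\in(0,1)$, a
real-valued score $V(x,y)$, and functions $0\le \ell(x)\le u(x)<\infty$, all
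measurable. (If these are fitted on an independent training fold, we condition
on it.) Our $\ell$ and $u$ are the $\hat\ell$ and $\hat u$ of \citet{jin2023};
no relation between them and $w$ is assumed.

We write $V_i,\ell_i,u_i,w_i$ for the values of these functions at $Z_i$, and
omit the subscript for a generic draw from $\PP$. The symbol $\EE$ and the
$L_r$ norms $\|\cdot\|_r$ always refer to the law under which \emph{all points,
including $Z_{n+1}$, are i.i.d.\ from $\PP$}. With $x_+=\max\{x,0\}$, set
\[
a=\EE[(\ell-w)_+],\qquad b=\EE[(w-u)_+],\qquad L=\EE[\ell].
\]
Thus $a$ and $b$ measure the violations of the lower and upper bounds.

\subsection{Related work}

Weighted conformal inference, the case $\ell=u=w$, is due to
\citet{tibshirani2019}; see \citet{abb2024} and \citet{barber2025} for recent
accounts. \citet{lei2021} handled an estimated weight by applying that result
to a surrogate test distribution and paying a total variation distance, a method
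still in use \citep[e.g.,][]{choi2026}. \citet{yin2024} found the robust
procedure independently of \citet{jin2023}. They establish coverage for each
admissible weight function, take the union of the resulting sets, and identify
the union by solving an optimization problem; their error term is stated for the
marginal sensitivity model. These analyses start from the weighted conformal
argument and add a comparison between procedures or distributions. Ours treats
$\ell$ and $u$ directly, and the weighted split conformal theorem is a special
case of it.

Two ideas in our proof are borrowed. Comparing the calibrated threshold with one
that is symmetric in all $n+1$ points is the argument behind conformal risk
control \citep[Theorem~1]{crc2024}. Averaging a signed sum with coefficients
$\alpha$ and $-(1-\alpha)$ over i.i.d.\ data, in order to obtain coverage under
a tilted distribution, appears in \citet[Theorem~2]{gibbs2025}, where covered
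and uncovered points are weighted by the same function. The accompanying change
of measure is standard; see \citet{harrison2012} and
\citet[Section~4.1]{crc2024}. What we add is the use of different weights on the
two sides of the threshold, together with the pointwise comparison with $w$ that
gives the full theorem and the sharp gap.

\subsection{Outline of the paper}

\begin{itemize}
\item Section~\ref{sec:mgn} recalls the robust procedure and states the coverage
theorem, with the improved gap and its sharpness.
\item Section~\ref{sec:pac} treats coverage conditional on the calibration data,
and Section~\ref{sec:disc} concludes.
\item Appendix~\ref{app:mgn} is the entire proof of the main theorem. It does
not depend on the other two proofs in Appendix~\ref{app}.
\end{itemize}

\section{Robust weighted conformal inference}\label{sec:mgn}

\subsection{The procedure}

Order the calibration points so that $V_{[1]}\le\dots\le V_{[n]}$, breaking ties
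in any way. Algorithm~1 of \citet{jin2023} returns
$\hat C(X_{n+1})=\{y: V(X_{n+1},y)\le V_{[k^*]}\}$, where
\[
k^*=\min\big\{1\le k\le n:\hat F(k)\ge 1-\alpha\big\},\qquad
\hat F(k)=\frac{\sum_{i=1}^k\ell_{[i]}}
{\sum_{i=1}^k\ell_{[i]}+\sum_{i=k+1}^n u_{[i]}+u_{n+1}}.
\]
If no $k$ qualifies, then $V_{[k^*]}=+\infty$. Otherwise, clearing the
denominator gives
\begin{equation}\label{eq:linear}
\alpha\sum_{i=1}^{k^*}\ell_{[i]}
-(1-\alpha)\Big(\sum_{i=k^*+1}^n u_{[i]}+u_{n+1}\Big)\ge 0.
\end{equation}
This is also true when the denominator vanishes, so the convention for $0/0$
does not matter. Since the actual law of the data has density $w_{n+1}$ with
respect to the i.i.d.\ law, the coverage probability, taken over both the
calibration data and the test point, is
\begin{equation}\label{eq:cover}
c:=\TPP\big(Y_{n+1}\in\hat C(X_{n+1})\big)
=\EE\big[w_{n+1}\ind\{V_{n+1}\le V_{[k^*]}\}\big].
\end{equation}

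\subsection{Theoretical guarantee}

Let $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$. The gap of \citet{jin2023} is
\[
\hat\Delta=\|1/\ell\|_q\cdot\Big(\|(\ell-w)_+\|_p+\|(w-u)_+\|_p
+\frac1n\big\|w^{1/p}(w-u)_+\big\|_p\Big),
\]
where we read $\infty\cdot0$ as $0$. The gap that comes out of our argument is
\begin{equation}\label{eq:D}
\Delta^*=\inf_{s\ge0}D(s),\qquad
D(s)=\EE\Big[\max\big\{\alpha(s\ell-w),\ (1-\alpha)(w-su)\big\}\Big].
\end{equation}
The integrand is at least $-\alpha w$, so $D(s)$ is well defined. The free
parameter $s$ is to be expected, because multiplying $\ell$ and $u$ by a common
positive constant does not change the procedure.

\begin{theorem}\label{thm:mgn}
In the setting of Section~\ref{sec:setup},
\begin{equation}\label{eq:main}
\TPP\big(Y_{n+1}\in\hat C(X_{n+1})\big)\ge 1-\alpha-\hat\Delta.
\end{equation}
In particular, the coverage is at least $1-\alpha$ if $\ell\le w\le u$ almost
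surely. Moreover, whenever $L<\infty$,
\begin{equation}\label{eq:chain}
1-\alpha-c\ \le\ \Delta^*\ \le\ \frac{\max\{a,b\}}{\max\{1,L\}}\ \le\ \hat\Delta.
\end{equation}
\end{theorem}

Appendix~\ref{app:mgn} gives the proof. Inequality~\eqref{eq:main} is
Theorem~2.2 of \citet{jin2023}, and \eqref{eq:chain} refines it. The term of
order $1/n$ is unnecessary, only first moments of the violations matter, and
there is no penalty for $\ell$ being close to zero.

\begin{remark}
Taking $\ell=u=w$ gives $D(1)=0$, the split conformal guarantee of
\citet{tibshirani2019}. Taking $\ell=u=\hat w$ with $\EE[\hat w]=1$ gives
$D(1)=\frac12\EE|\hat w-w|$, the gap of \citet{lei2021}. Other values of $s$ can
do better. For example, if $\hat w=1$ and $w$ equals $0$ or $2$ with equal
probability, then $\hat\Delta\ge1$ and $D(1)=1/2$, whereas $D(2)=\alpha$.
\end{remark}

\begin{remark}
Remark~2.3 of \citet{jin2023} allows $\ell$ and $u$ to depend on $y$ as well.
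One then computes $k^*$ for each candidate $y$, with $u_{n+1}=u(X_{n+1},y)$.
Both \eqref{eq:linear} and \eqref{eq:cover} hold at $y=Y_{n+1}$, and the proof
uses nothing else about the procedure, so it covers this extension unchanged.
\end{remark}

\subsection{Sharpness}

One may ask whether so short an argument gives anything away. Under mild
conditions, it gives the best bound that does not involve the score or the
sample size.

\begin{prop}\label{prop:sharp}
Fix $\PP,w,\ell,u$ and $\alpha$. Suppose that $\PP$ is atomless, $\ell>0$ and
$\EE[u]<\infty$. Then the infimum of $c$ over all scores $V$ and all $n\ge1$
equals $1-\alpha-\Delta^*$.
\end{prop}

The proof, in Appendix~\ref{app:sharp}, is a Neyman--Pearson construction. A
worst-case score covers the points where $w/(\alpha\ell+(1-\alpha)u)$ is
smallest.

\section{PAC-type robust conformal inference}\label{sec:pac}

The second procedure of \citet{jin2023} is based on the function
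\[
G(t)=\max\big\{\EE[\ell\,\ind\{V\le t\}],\ 1-\EE[u\,\ind\{V>t\}]\big\}.
\]
Fix $\delta\in(0,1)$. Let $\hat G_n$ be a non-decreasing function, computed from
the calibration data, such that for each fixed $t$ we have $\hat G_n(t)\le G(t)$
with probability at least $1-\delta$. The prediction set is
$\{y:V(X_{n+1},y)\le\hat v\}$, where $\hat v=\inf\{t:\hat G_n(t)\ge1-\alpha\}$.

\begin{theorem}[{\citealp[Theorem~4.1]{jin2023}}]\label{thm:pac}
With probability at least $1-\delta$ over the calibration data,
\[
\TPP\big(V_{n+1}\le\hat v\mid Z_1,\dots,Z_n\big)\ge1-\alpha-\max\{a,b\}.
\]
\end{theorem}

The proof in Appendix~\ref{app:pac} keeps the original idea of using the
confidence bound just below one deterministic quantile. Our only change is to
take a quantile of the target distribution in place of a quantile of $G$, which
avoids a separate quantile analysis for each branch of the maximum.

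\section{Discussion}\label{sec:disc}

The marginal and PAC-type guarantees of \citet{jin2023} were stated with
different gaps. By \eqref{eq:chain}, the gap $\max\{a,b\}$ serves for both. The
factor $\|1/\ell\|_q$ and the $1/n$ term in $\hat\Delta$ arise from dividing by
a random sum of weights before taking expectations. When the calibration rule is
kept in the linear form \eqref{eq:linear}, that division never occurs.

Proposition~\ref{prop:sharp} concerns the worst score for this particular
procedure. A well-chosen score may have a much smaller gap, and the proposition
says nothing about procedures that exploit further constraints of the causal
problem, such as the identifiability of the covariate shift.

\appendix

\section{Technical proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:mgn}}\label{app:mgn}

\begin{proof}
If $L=\infty$, then $a=\infty$ and $\hat\Delta=\infty$, so there is nothing to
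prove. Assume $L<\infty$; it suffices to show \eqref{eq:chain}.

\medskip\noindent\textbf{Step 1: a symmetric threshold.}
For $1\le i\le n+1$, put
\[
g_i(t)=\alpha\,\ell_i\,\ind\{V_i\le t\}-(1-\alpha)\,u_i\,\ind\{V_i>t\}.
\]
Let $\tau$ be the smallest $t\in\{V_1,\dots,V_{n+1}\}$ with
$\sum_{i=1}^{n+1}g_i(t)\ge0$. It exists, since the largest score qualifies. If
$V_{[k^*]}$ is finite, it too qualifies, by \eqref{eq:linear}: at $t=V_{[k^*]}$
the terms with $i\in\{[1],\dots,[k^*]\}$ equal $\alpha\ell_i$, and every other
term is at least $-(1-\alpha)u_i$. Hence $\tau\le V_{[k^*]}$.

Since $\tau$ is a symmetric function of $Z_1,\dots,Z_{n+1}$, the variables
$g_i(\tau)$ are identically distributed under the i.i.d.\ law. Their sum is
nonnegative and $g_i(\tau)\le\alpha\ell_i$, so they are integrable and
$\EE[g_{n+1}(\tau)]\ge0$.

\medskip\noindent\textbf{Step 2: a pointwise identity.}
For any $s\ge0$,
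\[
s\,g_{n+1}(\tau)+w_{n+1}\big(1-\alpha-\ind\{V_{n+1}\le\tau\}\big)=
\begin{cases}
\alpha\,(s\ell_{n+1}-w_{n+1}) & \text{if } V_{n+1}\le\tau,\\
(1-\alpha)(w_{n+1}-su_{n+1}) & \text{if } V_{n+1}>\tau.
\end{cases}
\]
By Step~1, \eqref{eq:cover} and $\EE[w]=1$, the left side has expectation at
least $1-\alpha-c$. The right side has expectation at most $D(s)$. Thus
$1-\alpha-c\le\Delta^*$.

\medskip\noindent\textbf{Step 3: the choice of $s$.}
If $L\le1$, take $s=1$; then $D(1)\le\alpha a+(1-\alpha)b\le\max\{a,b\}$. If
$L>1$, take $s=1/L$. Using in turn $u\ge\ell$, $\EE[s\ell-w]=0$ and $w\ge sw$,
\[
D(s)\le\alpha\,\EE[(s\ell-w)_+]+(1-\alpha)\,\EE[(w-s\ell)_+]
=\EE[(s\ell-w)_+]\le a/L.
\]
This proves the second inequality in \eqref{eq:chain}. The third follows from
Jensen's inequality, which gives $1/L\le\EE[1/\ell]\le\|1/\ell\|_q$, as well as
$a\le\|(\ell-w)_+\|_p$ and $b\le\|(w-u)_+\|_p$.
\end{proof}

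\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
By Theorem~\ref{thm:mgn}, the infimum is at least $1-\alpha-\Delta^*$. For the
converse, let $h=\alpha\ell+(1-\alpha)u>0$, $\mu(A)=\EE[h\ind_A]$ and
$m=(1-\alpha)\EE[u]>0$. The measure $\mu$ is finite and atomless, its total mass
exceeds $m$, and for every measurable set $A$,
\begin{equation}\label{eq:mu}
\mu(A)-m=\alpha\,\EE[\ell\ind_A]-(1-\alpha)\,\EE[u\ind_{A^c}].
\end{equation}
Let $s=\min\{t:\mu(w/h\le t)\ge m\}\ge0$, so that
$\mu(w<sh)\le m\le\mu(w\le sh)$. A finite atomless measure $\mu$ takes every
value in $[0,\mu(A)]$ on the measurable subsets of $A$ \citep{sierpinski1922}.
Hence there is a set $S$ with $\{w<sh\}\subset S\subset\{w\le sh\}$ and
$\mu(S)=m$. The first entry of the maximum in \eqref{eq:D} minus the second is
$sh-w$, so by \eqref{eq:mu},
\[
\Delta^*\le D(s)=\alpha\,\EE[(s\ell-w)\ind_S]+(1-\alpha)\,\EE[(w-su)\ind_{S^c}]
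=1-\alpha-\TPP(S).
\]

Now split $S^c$ into $N$ pieces of equal $\mu$-measure, and let $S'$ be the
union of $S$ with the piece of least $\TPP$-probability. Then $\mu(S')>m$ and
$\TPP(S')\le\TPP(S)+1/N$. Take the score $V=1-\ind_{S'}$, and let $K$ be the
number of calibration points in $S'$. As $n\to\infty$, we have $u_{n+1}/n\to0$
in probability, so the law of large numbers and \eqref{eq:mu} give
\[
\hat F(K)\ \longrightarrow\
\frac{\EE[\ell\ind_{S'}]}{\EE[\ell\ind_{S'}]+\EE[u(1-\ind_{S'})]}>1-\alpha
\quad\text{in probability}.
\]
With probability tending to one, therefore, $k^*\le K$ and $V_{[k^*]}=0$, in
which case the test point is covered exactly when it lies in $S'$. It follows
that $c\to\TPP(S')\le1-\alpha-\Delta^*+1/N$, and $N$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pac}}\label{app:pac}

\begin{proof}
Let $F(t)=\EE[w\ind\{V\le t\}]$ for $t\in[-\infty,\infty]$, so that the
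conditional coverage is $F(\hat v)$. From $\ell\le w+(\ell-w)_+$ and
$u\ge w-(w-u)_+$ we get $G\le F+\max\{a,b\}$. We may assume that
$\beta=1-\alpha-\max\{a,b\}$ is positive, and we set
$t_0=\min\{t:F(t)\ge\beta\}\in\RR$.

For fixed $t<t_0$ we have $G(t)<1-\alpha$. Since $\hat G_n$ is non-decreasing,
$\hat v<t$ implies $\hat G_n(t)\ge1-\alpha>G(t)$, an event of probability at
most $\delta$. Letting $t\uparrow t_0$ shows that $\hat v\ge t_0$, and hence
$F(\hat v)\ge\beta$, with probability at least $1-\delta$.
\end{proof}

\end{document}
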